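# How wild can the trend be? Minimax limits for SVAR impulse responses with application to volatility-based IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how flexible a polynomial trend can be in a nonexplosive vector autoregression of fixed dimension and order. The trend has degree $k$, up to a small multiple of the sample size $T$, and at most $d\ge1$ roots lie near one. The lag coefficients are bounded, and the innovations are stationary white noise with a well-conditioned covariance matrix and summable fourth cumulants. The minimax rate for the vector of impulse responses up to a fixed horizon is
$$T^{-1/2}+k^{1-1/(4d)}/T .$$
Uniform root-$T$ estimation is therefore possible if and only if $k=O(T^{2d/(4d-1)})$. Local projections have a first-order bias already at $k\asymp\sqrt T$. The barrier disappears for a structural shock whose variance is affine in a strong, exogenous and weakly dependent instrument. Responses to that shock can be estimated at rate $T^{-1/2}$ over the whole range of $k$.

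**Keywords:** SVAR, local projections, polynomial trends, unit roots, minimax rates, spectral factorization, external instruments.

## 1 Introduction

Local projection (LP) estimators of impulse response functions (IRFs) can be applied to persistent data in levels (Jordà, 2005; Montiel Olea and Plagborg-Møller, 2021). Gafarov, Karamysheva, Polbin and Skrobotov (2024), henceforth GKPS, prove that they are jointly root-$T$ normal with any number of unit roots and a polynomial trend of any fixed degree $k$. This makes a generous trend an attractive substitute for a specification search, and the GKPS application uses $k=6$. Since $k$ does not enter the limit distribution, the theory assigns no cost to a flexible trend.

We find this cost, for the best possible procedure, by letting $k$ grow with $T$. A trend of degree $k$ hides the frequencies below roughly $k/T$. On the remaining frequencies, Gaussian data reveal the gain of the transfer function but not its phase. Impulse responses depend on the phase, and near a unit root the hidden band has a large effect on it. We obtain three results, all for fixed dimension, lag order and horizon, and for bounded lag coefficients.

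*A lower bound for all estimators.* If $d$ roots may lie near one, no estimator of the reduced-form IRFs has worst-case error of smaller order than $T^{-1/2}+k^{1-1/(4d)}/T$. This holds with i.i.d. Gaussian innovations. Root-$T$ inference must therefore stop at $k\asymp T^{2/3}$ for $d=1$ and at $k\asymp T^{4/7}$ for $d=2$. The exponent decreases to $1/2$ as $d$ grows. LP is biased from $k\asymp T^{1/2}$ on, so the room for improving on it is small in large systems.

*A matching upper bound.* For $k$ up to a small multiple of $T$, we attain the lower bound without logarithmic loss. The result is uniform over nonexplosive VARs with at most $d$ roots near one, including cointegrated systems and repeated or clustered seasonal roots. Trend coefficients and initial values are unrestricted. The innovations may be conditionally heteroscedastic, provided their fourth cumulants are summable.

*Root-$T$ structural IRFs from a volatility-based IV (VIV).* GKPS use a VIV to identify the impact vector of a shock. We show that it also reveals the missing phase. If the variance of the shock is affine in a strong, exogenous and weakly dependent instrument, its IRFs are root-$T$ estimable even when $k$ is a small multiple of $T$.

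Work on inference that is uniform over persistence does not, to our knowledge, treat trends of growing degree (Montiel Olea and Plagborg-Møller, 2021; Holberg and Ditlevsen, 2023; Guo, Wang and Xu, 2026). Hall and Van Keilegom (2003) estimate stationary autoregressions at the parametric rate under a smooth trend. Bierens (1997) and Otto (2021) test for a unit root under flexible trends. Phillips (2002) shows that the usual critical values diverge with the number of trend regressors.

The closest lower bound is due to Moon, Perron and Phillips (2007). With incidental trends, panel unit root tests have power only at distance $N^{-1/4}T^{-1}$, where $N$ is the number of units. Viewing one series as $k$ blocks of length $T/k$ suggests our term $k^{3/4}/T$ for $d=1$. We know of no earlier minimax rate for the present problem, and of no counterpart to the dependence on $d$ or to the VIV result. That higher-order spectra carry phase information is a classical idea (Lii and Rosenblatt, 1982).

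Section 2 sets up the model, Section 3 gives the minimax rate, Section 4 treats the VIV, and Section 5 concludes. Proofs are in the Appendix, and three auxiliary lemmas are in the Supplementary Appendix.

## 2 SVAR model with a flexible trend

### 2.1 Allowing for trends of growing degree

We observe the $n$-vectors $y_{1-p},\dots,y_T$, which satisfy
$$A(L)y_t=V\mu_t+\eta_t,\qquad t=1,\dots,T, \tag{1}$$
where $A(z)=I_n-\sum_{j=1}^pA_jz^j$ and $\mu_t=(1,t,\dots,t^k)'$. The reduced-form IRFs are defined by $A(z)^{-1}=\sum_hC_hz^h$, so $C_1=A_1$.

We fix $n$, $p$, a horizon $H\ge1$ and an integer $1\le d\le np$. We also fix a bound $M$ that is sufficiently large in terms of $n$ and $p$.

**Assumption 1.** *Innovations.*

1. *$(\eta_t)_{t\in\mathbb Z}$ is strictly stationary, has mean zero and is serially uncorrelated.*
2. *The eigenvalues of $\Sigma=\mathbb E\eta_t\eta_t'$ lie in $[1/M,M]$.*
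3. *For any four coordinates, the absolute fourth cumulants, summed over all lags, are at most $M$.*

**Assumption 2.** *Roots.*

1. *$\|A_j\|\le M$ for all $j$, and $\det A(z)\neq0$ for $|z|<1$.*
2. *$\det A(z)$ has at most $d$ zeros, counted with multiplicity, in $|z-1|<1/M$.*

Assumption 1.3 is a standard consequence of mixing and moment conditions (Andrews, 1991). Assumption 2.1 is the GKPS root condition with a norm bound added. Assumption 2.2 is vacuous when $d=np$.

Let $\mathcal P_{k,d}$ be the set of laws satisfying (1) and both assumptions, with arbitrary $V$ and initial values. Define
$$r_T=T^{-1/2}+k^{1-1/(4d)}/T .$$

The letters $c$ and $C$ denote positive constants that do not depend on $T$, $k$ or the law. A star denotes the conjugate transpose. We write $z=e^{i\omega}$ on the unit circle and identify a function $\Psi=\sum_j\Psi_je^{ij\omega}$ with the filter $\Psi(L)=\sum_j\Psi_jL^j$.

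### 2.2 Local projection estimators with many trend terms

LP suffers from an incidental parameter bias of the kind found by Nickell (1981), even without persistence.

**Example 1.** Let $n=p=1$ and let $y_t$ be i.i.d. $N(0,1)$, so that $C_1=0$. The LP estimator is the coefficient on $y_t$ in the regression of $y_{t+1}$ on $y_t$, $y_{t-1}$ and $\mu_t$. If $k\to\infty$ and $k/T\to0$, Appendix A.4 shows that
$$\widehat C_1^{LP}=\frac1T\sum_ty_ty_{t+1}-\frac kT+o_p\Big(\frac1{\sqrt T}+\frac kT\Big). \tag{2}$$
If $k/\sqrt T\to\kappa$, the limit of $\sqrt T\widehat C_1^{LP}$ is $N(-\kappa,1)$. If $k/\sqrt T\to\infty$, root-$T$ consistency is lost. □

The next section determines how much of the error $k/T$ is unavoidable.

## 3 Minimax rate for reduced-form IRFs

### 3.1 Lower bound

The mechanism is visible in the AR(1) model.

**Example 2.** A random walk with unit innovation variance has inverse spectrum $|1-z|^2$. An AR(1) with coefficient $\rho$ and innovation variance $\rho$ has inverse spectrum
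$$|1-\rho z|^2/\rho=|1-z|^2+\epsilon,\qquad \epsilon=(1-\rho)^2/\rho .$$
Near the lowest visible frequency $k/T$, the relative difference is about $\epsilon(T/k)^2$. About $k$ periodogram ordinates lie there, so differences below $k^{-1/2}$ should be undetectable. This suggests the resolution $1-\rho\asymp k^{3/4}/T$.

With $d$ unit roots, the analogous perturbation is $|1-z|^{2d}+\epsilon$. It should be undetectable for $\epsilon\asymp(k/T)^{2d}k^{-1/2}$, yet it moves the roots by $\epsilon^{1/(2d)}$. This is the Butterworth root pattern familiar from linear-quadratic control (Kwakernaak and Sivan, 1972). □

The following theorem makes this heuristic rigorous for VARs.

**Theorem 1.** *For every $\alpha<1/2$ there is $c>0$ such that, for all large $T$, all $0\le k\le T$ and every estimator $\widehat C_1$,*
$$\sup_{\mathbb P\in\mathcal P_{k,d}}\mathbb P\big(\|\widehat C_1-C_1\|\ge c\,r_T\big)\ge\alpha .$$
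*The bound remains true when the supremum is restricted to i.i.d. Gaussian innovations.*

*Proof.* See Appendix A.1.

The theorem covers smoothed, weighted and bias-corrected LP estimators. It also bounds the diameter of confidence sets with uniform coverage above one half, since any point of such a set is an estimator.

**Remark 1.** For $n=p=1$ and $k\ge4$, the proof shows that no test can reliably separate a random walk from an AR(1) with $1-\rho=ck^{3/4}/T$ and small $c$, when the trend and variance are unknown. At horizons $h\gg T/k^{3/4}$, the response is one in the first model and close to zero in the second. A flexible trend thus limits what can be learned about long-run neutrality.

### 3.2 An estimator that attains the bound

We look for a VAR whose residuals appear white on the visible frequencies, in the spirit of band spectrum regression (Engle, 1974). The frequency bands are refined near the roots of the candidate VAR.

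*Removing the trend.* Put $k_*=\max\{k,\lceil\sqrt T\rceil\}$, $m=\lfloor T/10\rfloor$ and $\ell=\lfloor m/(2k_*+1)\rfloor$. Define
$$F(\omega)=\Big|\frac1\ell\sum_{j=0}^{\ell-1}e^{ij\omega}\Big|^2,\qquad \phi=\sum_{j=0}^{k_*}\binom{2k_*+1}{j}F^j(1-F)^{2k_*+1-j}.$$
This composes the maximally flat polynomial of Herrmann (1971) with a Fejér kernel. The function $\phi$ is a trigonometric polynomial of degree at most $m$ with values in $[0,1]$. It is divisible by $(1-F)^{k_*+1}$, so $\phi(L)\mu_t=0$.

Let $\omega_0$ be the smallest number of the form $\pi2^{-j}$ that is at least $2\pi/\ell$. On $[\omega_0,\pi]$ we have $F\le(\pi/\ell\omega)^2\le1/4$, and hence
$$0\le1-\phi\le\{4F(1-F)\}^{k_*}\le(3/4)^{\sqrt T}. \tag{3}$$
We fix $c_0=c_0(M)>0$ so small that, for $k\le c_0T$ and large $T$,
$$\omega_0\asymp k_*/T,\qquad T^{-1/2}<\omega_0\le 1/(4M).$$

*Band residuals.* Fix a smooth function with values in $[0,1]$ that vanishes outside $[0,1]$ and equals one on $[1/4,3/4]$. Let $b_I$ be its rescaled copy on an interval $I\subset[0,\pi]$, with Fourier coefficients $b_{I,j}$. For a candidate $\tilde A$, put
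$$e_t=\phi(L)\tilde A(L)y_t\quad(m<t\le T-m),\qquad e^I_t=\sum_{|j|\le m}b_{I,j}e_{t-j}.$$
Write $\operatorname{avg}$ for the average over $T/3<t\le2T/3$, and set
$$S_I(\tilde A)=\nu_I^{-1}\operatorname{avg}\,e_t^Ie_t^{I*},\qquad \nu_I=\frac1{2\pi}\int b_I^2\,d\omega .$$

*Choice of bands.* An interval $J$ is *regular* for $\tilde A$ if every zero of $\det\tilde A$ is at distance at least $|J|$ from the arc $\{e^{i\omega}:\omega\in J\}$. The *cells* of $J$ are its $N$ equal subintervals, where $N=N(n,p)$ is the constant of Lemma S.2. The *octaves* are the intervals $[2^j\omega_0,2^{j+1}\omega_0]\subset[\omega_0,\pi]$. The lowest octave is $J_0=[\omega_0,2\omega_0]$.

**Algorithm 1.** Band-matching estimator

- **Step 1.** Given $\tilde A$, start from the octaves. Repeatedly bisect each interval that is longer than $T^{-1/2}$ and is not regular for $\tilde A$. Let $\mathcal J(\tilde A)$ collect all intervals encountered.
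- **Step 2.** Set $\tau_{J_0}=(T\omega_0)^{-1/2}$, and $\tau_J=T^{-1/2}|J|^{-3/4}$ for $J\ne J_0$.
- **Step 3.** Over all $(\tilde A,\tilde\Sigma)$ allowed by Assumptions 1.2 and 2, minimize
$$Q(\tilde A,\tilde\Sigma)=\frac{\max_t\|e_t\|}{T}+\max_{J\in\mathcal J(\tilde A)}\ \max_{I\text{ cell of }J}\frac{\|S_I(\tilde A)-\tilde\Sigma\|}{\tau_J}.$$
- **Step 4.** Compute the IRFs $\widehat C_h$ of the minimizer $(\hat A,\hat\Sigma)$.

By Hurwitz's theorem, the parameter set is compact and irregularity is an open condition. Hence $Q$ is lower semicontinuous, and a measurable minimizer exists (Brown and Purves, 1973).

**Theorem 2.** *For every $\alpha>0$ there is $C$ such that, for all large $T$ and all $0\le k\le c_0T$, Algorithm 1 satisfies*
$$\sup_{\mathbb P\in\mathcal P_{k,d}}\mathbb P\Big(\max_{h\le H}\|\widehat C_h-C_h\|+\|\hat\Sigma-\Sigma\|>Cr_T\Big)\le\alpha .$$

*Proof.* See Appendix A.2.

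Cholesky IRFs are smooth functions of $(C_h,\Sigma)$, so they obey the same upper bound. Theorems 1 and 2 together give the following threshold.

**Corollary 1.** *Let $k\le c_0T$. An estimator of $(C_1,\dots,C_H)$ that is root-$T$ consistent uniformly over $\mathcal P_{k,d}$ exists if and only if $k=O(T^{2d/(4d-1)})$.*

The first three exponents are $2/3$, $4/7$ and $6/11$. With six variables, twelve lags and no limit on the number of unit roots, the exponent is $144/287\approx0.502$. The least favorable model is integrated of order $d$, so this last figure measures the price of allowing every order of integration.

## 4 Application to structural IRFs identified using VIV

Let $\beta$ be the impact vector of a structural shock, normalized by $\beta_1=1$. The structural IRFs are $\psi_h=C_h\beta$. We also observe a scalar instrument $Z_1,\dots,Z_T$.

**Assumption 3.** *VIV.*

1. *$(\eta_t,Z_t)$ is strictly stationary. Its absolute joint cumulants of orders two to six, summed over all lags, are at most $M$.*
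2. *$f_Z(\omega)=\sum_j\operatorname{Cov}(Z_j,Z_0)e^{-ij\omega}\ge1/M$ for all $\omega$.*
3. *$\|\beta\|\le M$, and for some $\gamma$ with $1/M\le|\gamma|\le M$ and all $r,s,t$,*
$$\operatorname{Cov}(\eta_r\eta_s',Z_t)=1\{r=s\}\,\gamma\beta\beta'\operatorname{Cov}(Z_r,Z_t).$$

Part 3 holds if, given the path of $Z$, the innovations have mean zero, are serially uncorrelated and have variance $\Sigma_0+\gamma Z_t\beta\beta'$. This covers the two-regime model of Rigobon and Sack (2004) and the Markov volatility process simulated by GKPS. It also covers an exogenous meeting count when each meeting adds the same variance. The condition is stronger than the GKPS identification assumption, which concerns only $r=s=t$.

The idea is to correlate $Z_t$ with products of residuals from two different bands. These moments involve $w(\omega)w(\omega')^*$, where $w=\tilde AA^{-1}\beta$. For $\omega\ne\omega'$, this product retains the phase of $w$, so high frequencies alone suffice.

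**Algorithm 2.** Band-matching VIV estimator

- **Step 1.** With $\bar Z=\operatorname{avg}Z_t$, compute for all cells $I,I'$ of $[\pi/2,\pi]$
$$S_{II'}(\tilde A)=\operatorname{avg}\,e_t^Ie_t^{I'*}(Z_t-\bar Z),\qquad \hat\nu_{II'}=\sum_{|j|\le m}b_{I,j}\overline{b_{I',j}}\operatorname{avg}Z_{t-j}(Z_t-\bar Z).$$
- **Step 2.** Over $\tilde A$ satisfying Assumption 2.1, and $(\tilde\beta,\tilde\gamma)$ satisfying $\tilde\beta_1=1$ and the bounds in Assumption 3.3, minimize
$$Q^Z=\frac{\max_t\|e_t\|}{T}+\sqrt T\max_{I,I'}\|S_{II'}(\tilde A)-\hat\nu_{II'}\tilde\gamma\tilde\beta\tilde\beta'\| .$$
- **Step 3.** At the minimizer, let $\hat\psi_h$ be the coefficient of $z^h$ in $\hat A(z)^{-1}\hat\beta$.

**Theorem 3.** *Algorithm 2 satisfies*
$$\max_{0\le h\le H}\|\hat\psi_h-\psi_h\|=O_p(T^{-1/2}),$$
*uniformly over $0\le k\le c_0T$ and over all laws satisfying (1) and Assumptions 1, 2.1 and 3.*

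*Proof.* See Appendix A.3.

**Remark 2.** Assumption 3 does not make the whole reduced form root-$T$ estimable. For $n\ge2$, let the first variable be independent of the others and carry the VIV. Theorem 1 then applies to the remaining block with $d=(n-1)p$. Thus $C_1\beta$ can be estimated at rate $T^{-1/2}$ for trends that rule out this rate for $C_1$.

## 5 Conclusion

Robustness to unit roots and robustness to flexible trends compete for the same frequencies. Under Assumptions 1 and 2, the exact cost of having both is the term $k^{1-1/(4d)}/T$. Under Assumption 3, this cost disappears for the instrumented shock. Our algorithms are designed to establish these rates. They use $M$, the first also uses $d$, and we do not study their computation or limit distributions.

# Appendix

## A Proofs of the main results

### A.1 Proof of Theorem 1, lower bound

We use Le Cam's two-point argument. Suppose that two mixtures of laws in $\mathcal P_{k,d}$ have total variation distance at most $1-2\alpha$, and that $C_1$ is constant within each. Then, under one of them, any estimator errs by at least half the distance between the two values of $C_1$ with probability at least $\alpha$. Below, $c_1$ is a small constant.

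Take $V=0$, zero initial values and standard normal innovations. Compare $A(z)=I_n$ with $A(z)=(1-c_1T^{-1/2}z)I_n$. The Kullback–Leibler divergence is at most $nc_1^2/2$, which gives the term $T^{-1/2}$ by Pinsker's inequality. It remains to obtain the second term of $r_T$ for $k\ge4d$. Put
$$T_p=T+p,\qquad \epsilon=\big(c_1k^{1-1/(4d)}/T_p\big)^{2d}.$$

**Step 1. Two models.** Choose $n'\le n$ and integers $1\le p_1,\dots,p_{n'}\le p$ with sum $d$. Let $d_i=p_1+\dots+p_i$. Model 0 has $\Sigma^0=I_n$ and
$$(1-L)^{p_i}x_{i,t}=1\{i<n'\}\,x_{i+1,t-1}+\eta_{i,t},\qquad i\le n'.$$
Its other coordinates are white noise. Its lag polynomial $A^0$ has determinant $(1-z)^d$, and
$$[A^0(z)^{-1}]_{ij}=z^{j-i}(1-z)^{-(p_i+\dots+p_j)},\qquad i\le j\le n'. \tag{4}$$
Let $\iota$ be the first unit vector. On the circle, define
$$v=\iota'(A^0)^{-1},\qquad g=\|v\|^2=\sum_{i\le n'}|1-z|^{-2d_i},\qquad \Pi=A^{0*}A^0+\epsilon\iota\iota' .$$
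Then $\det\Pi=|1-z|^{2d}(1+\epsilon g)$ is a strictly positive trigonometric polynomial of degree $d$.

The matrix Fejér–Riesz theorem (Rosenblatt, 1958) states that a positive definite trigonometric polynomial of degree at most $p$ has a unique factorization
$$\Pi=A^{1*}(\Sigma^1)^{-1}A^1,$$
where $A^1$ has degree at most $p$, $A^1(0)=I_n$, and $\det A^1$ has no zeros in the closed unit disc. By uniqueness, the factors are real. They define model 1.

We check the assumptions. Since $|\det A^1|^2=\det\Sigma^1\det\Pi$, the polynomial $\det A^1$ has exactly $d$ zeros. Integrating the logarithm of this identity gives $\det\Sigma^1\le1$. Integrating $\Pi$ gives
$$(\Sigma^1)^{-1}+\sum_jA_j^{1\prime}(\Sigma^1)^{-1}A^1_j\preceq C(n,p)I_n .$$
These two facts bound $(\Sigma^1)^{-1}$, $\Sigma^1$ and the $A^1_j$ in terms of $n$ and $p$. With Gaussian innovations, both models satisfy Assumptions 1 and 2.

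**Step 2. Separation.** For a nonexplosive $A$, we have $\log\det A(z)=-z\operatorname{tr}A_1+O(z^2)$ in the disc. Hence
$$\frac1{2\pi}\int_{-\pi}^{\pi}\log|\det A|^2\cos\omega\,d\omega=-\operatorname{tr}A_1,$$
and therefore
$$\operatorname{tr}A_1^0-\operatorname{tr}A^1_1=\frac1{2\pi}\int_{-\pi}^\pi\log(1+\epsilon g)\cos\omega\,d\omega .$$
For $|\omega|\le\epsilon^{1/(2d)}$, the integrand is at least $(\log2)/2$. It is negative only for $|\omega|>\pi/2$, where it is at least $-n\epsilon$. For small $c_1$, it follows that
$$\|A_1^0-A_1^1\|\ge\frac{\epsilon^{1/(2d)}}{20n}=\frac{c_1k^{1-1/(4d)}}{20n\,T_p}. \tag{5}$$

**Step 3. Trend-free contrasts.** In model 0, start $x_t$ from zero before time $1-p$. In model 1, let $x_t$ be stationary. We use the spaces $\mathcal U_a$ of Lemma S.1 on the window $\{1-p,\dots,T\}$. The contrasts that annihilate polynomials of degree $k$ are $\sum_tf_t'x_t$ with $f\in\mathcal U_{k+1}^n$.

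Define $u$ by $\hat u(z)=[A^0(1/z)']^{-1}\hat f(z)$. By (4), each nonzero entry of this matrix has the form $\pm z^b(1-z)^{-s}$ with $0\le b\le s\le d$. Thus $f\in\mathcal U_a^n$ implies $u\in\mathcal U^n_{a-d}$.

In model 0, the contrast equals $\sum_tu_t'\eta_t$, so its variance is $\Omega_0(f)=\|u\|^2$. In model 1, its variance is $\Omega_1(f)=(2\pi)^{-1}\int\hat f^*\Pi^{-1}\hat f$. Since
$$A^0\Pi^{-1}A^{0*}=I_n-\frac{\epsilon\,v^*v}{1+\epsilon g},$$
we obtain
$$0\le\Omega_0(f)-\Omega_1(f)\le\frac\epsilon{2\pi}\int|v\hat u|^2d\omega .$$

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Omega_0-\Omega_1$ relative to $\Omega_0$. Restrict $f$ to $\mathcal U^n_{k+1+j}$, which has codimension at most $nj$. Lemma S.1(b) and the Courant–Fischer theorem give
$$\lambda_{nj+1}\le n\epsilon\Big(\frac{T_p}{k+1+j-2d}\Big)^{2d}\le n\epsilon\Big(\frac{2T_p}{k+j}\Big)^{2d}.$$
Hence
$$\sum_i\lambda_i^2\le C\epsilon^2T_p^{4d}k^{1-4d}=Cc_1^{4d}.$$
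For small $c_1$, the divergence between the two Gaussian laws of the contrasts is
$$\tfrac12\sum_i\{-\lambda_i-\log(1-\lambda_i)\}\le Cc_1^{4d}.$$
Choose $c_1$ so that their total variation distance is strictly below $1-2\alpha$.

**Step 4. The full sample.** We use the flat-prior form of the usual invariance reduction (cf. Elliott, Rothenberg and Stock, 1996). Let $y=x+\sigma\xi$. Here $\xi$ is independent of $x$ and standard normal on the Euclidean subspace of vector polynomials of degree at most $k$. Given $\xi$ and the initial values, $y$ has a law in $\mathcal P_{k,d}$, because a lag polynomial does not raise the degree of a trend.

Let $P$ be the orthogonal projection on that subspace. Given $x$, the law of $Py$ is within total variation $\|Px\|/\sigma$ of the law of $\sigma\xi$. As $\sigma\to\infty$, the distance between the two laws of $y$ therefore tends to the distance between the two laws of $x-Px$. Step 3 bounds the latter, and (5) completes the proof. ∎

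### A.2 Proof of Theorem 2, upper bound

Write $q=\det A$ and $\hat q=\det\hat A$. Regularity refers to the true $A$ unless stated otherwise. All tolerances satisfy $cT^{-1/2}\le\tau_J\le CT^{-1/8}$.

**Step 1. A good event.** All members of $\mathcal J(A)$ are dyadic subintervals of $[0,\pi]$. By Lemma S.2(c), there are at most $C$ of each length, so
$$\sum_{J\in\mathcal J(A)}|J|^{1/4}\le C. \tag{6}$$
Lemma S.3 supplies variables $(\Upsilon_I,\Xi_I)$ for each regular cell. It supplies a second pair for every cell when the candidate is $A$ itself.

Fix $K\ge1$. Consider the event that $\max_t\|\phi(L)\eta_t\|\le T$ and that all these variables satisfy
$$\Upsilon_I\le T,\qquad \Xi_I\le K\tau_J\qquad\text{for the cells $I$ of every }J\in\mathcal J(A).$$
By Chebyshev's inequality and (6), its complement has probability at most
$$\frac CT+\frac C{K^2}\sum_{J\in\mathcal J(A)}\frac1{T|J|\tau_J^2}\le\frac CT+\frac C{K^2}.$$
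Choose $K$ to make this at most $\alpha$ for large $T$. We work on this event and let constants depend on $K$.

If a candidate has $\max_t\|e_t\|\le CT$, Lemma S.3(a) gives $\|e^I_t-\zeta^I_t\|\le CT^{-4}$ wherever it applies. Since $\nu_I\ge cT^{-1/2}$, the Cauchy–Schwarz inequality then gives $\|S_I-S_I^\zeta\|\le T^{-3}$, provided either matrix has norm at most $C$.

For the true parameters, Lemma S.3(b) now yields $Q(A,\Sigma)\le C$. Hence $Q(\hat A,\hat\Sigma)\le C$.

Let $W=\hat AA^{-1}$, let $J\in\mathcal J(A)\cap\mathcal J(\hat A)$, and let $I$ be a regular cell of $J$. The bound on $Q$ gives $\|S_I^\zeta-\hat\Sigma\|\le C\tau_J$. Since $\Xi_I\le1/2$, Lemma S.3(b) shows first that $\|G_I\|\le C$ and then that
$$\|G_I-\hat\Sigma\|\le C\tau_J. \tag{7}$$

**Step 2. From averages to pointwise bounds.** Put
$$\Phi=\hat\Sigma^{-1/2}W\Sigma^{1/2},\qquad G=\Phi\Phi^*.$$
Both $|q|^2(G-I_n)$ and $|\hat q|^2(G^{-1}-I_n)$ are trigonometric polynomials of degree at most $np$.

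Take the real or imaginary part of an entry of $G-I_n$. By (7) and the mean value theorem, it is at most $C\tau_J$ in absolute value at some point of each regular cell. Lemma S.2(b,c) gives
$$\sup_J|q|^2\|G-I_n\|\le C\tau_J\sup_J|q|^2. \tag{8}$$
On a regular cell $I$, inequality (12) shows that $|q|\ge(1+N)^{-np}\sup_J|q|$. Thus $\|G-I_n\|\le C\tau_J\le1/2$ on $I$, and so $\|G^{-1}-I_n\|\le C\tau_J$ there. Extending from $I$ to $J$ by Lemma S.2(a) gives
$$\sup_J|\hat q|^2\|G^{-1}-I_n\|\le C\tau_J\sup_J|\hat q|^2. \tag{9}$$
The octave $J_0$ belongs to both families. One more application of Lemma S.2(a) shows that (8) and (9) hold on $[0,2\omega_0]$ with tolerance $\tau_{J_0}$.

**Step 3. The integrated error.** Let $D=\log\max\{\|G\|,\|G^{-1}\|\}$, an even and nonnegative function of $\omega$. We show that
$$\delta:=\frac1\pi\int_0^\pi D\,d\omega\le Cr_T. \tag{10}$$

First consider any interval $J$ on which (8) and (9) hold with tolerance $\tau$. For a zero $z_l$ of $q$, let $e^{i\omega_l}$ be the nearest point of the arc of $J$. For $\omega\in J$, the triangle inequality gives $|e^{i\omega}-z_l|\ge|\omega-\omega_l|/\pi$. The corresponding factor in (12) is therefore at most $Cx_l$, where $x_l=|J|/|\omega-\omega_l|\ge1$.

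Suppose that, for both $q$ and $\hat q$, all but $s\ge1$ of the factors are bounded by a constant. Adding arbitrary points $\omega_l\in J$ if necessary, we get
$$\log(1+\|G-I_n\|)\le\log\Big(1+C\tau\prod_{l\le s}x_l^2\Big)\le\sum_{l\le s}\log(1+C\tau x_l^{2s}).$$
The same argument applies to $G^{-1}$. Since $\int_{\mathbb R}\log(1+x^{-2s})\,dx<\infty$, a change of variables gives
$$\int_JD\,d\omega\le C|J|\,\tau^{1/(2s)}. \tag{11}$$

On $[0,2\omega_0]$, zeros with $|z_l-1|\ge1/M$ have bounded factors, because $2\omega_0\le1/(2M)$. By Assumption 2.2 we may take $s=d$. This interval contributes at most
$$C\omega_0(T\omega_0)^{-1/(4d)}\le Ck_*^{1-1/(4d)}/T\le Cr_T.$$

On $[\omega_0,\pi]$, repeat the bisection of Algorithm 1, but split an interval only when both $A$ and $\hat A$ split it. The terminal intervals partition $[\omega_0,\pi]$ and belong to both families. There are two cases.

- If a terminal $J$ is regular for $A$ or for $\hat A$, then (12) and either (8) or (9) give $D\le C\tau_J$ on $J$. By (6), these intervals contribute at most $C\sum|J|\tau_J\le CT^{-1/2}$.
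- Every other terminal interval has length in $(T^{-1/2}/2,T^{-1/2}]$, so there are at most $C$ of them. By (11) with $s=np$, they contribute at most $CT^{-1/2}$.

This proves (10).

**Step 4. From the spectrum to the coefficients.** Spectral factorization is not continuous without control of logarithms (Barclay, 2004). Here (10) yields a linear bound.

The function $\log\|q\Phi\|$ is subharmonic, because $q\Phi$ is a polynomial. Since $q$ has no zeros in the open disc, $\log|q|$ equals its Poisson integral. Hence $\log\|\Phi\|$ is at most the Poisson integral of $D/2$. The same holds for $\Phi^{-1}$, using $\hat q$. The Poisson kernel is at most 3 on $|z|\le1/2$, so
$$\|\Phi(0)^{\pm1}\|\le e^{\delta/2},\qquad \sup_{|z|\le1/2}\|\Phi(z)\|\le e^{3\delta/2}.$$
As $\Phi(0)=\hat\Sigma^{-1/2}\Sigma^{1/2}$, the first bound gives $\|\hat\Sigma-\Sigma\|\le C\delta$.

Now let $U=\Phi(0)^{-1}\Phi=\Sigma^{-1/2}W\Sigma^{1/2}$, so that $U(0)=I_n$. For a complex unit vector $a$, the function $e^{2\delta}-a^*U(z)a$ has nonnegative real part on $|z|\le1/2$. Its value at zero is $e^{2\delta}-1$. Carathéodory's coefficient inequality therefore bounds the Taylor coefficients of $U$:
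$$|a^*U_ja|\le2^{j+1}(e^{2\delta}-1),\qquad j\ge1.$$
Thus $\|W_j\|\le C\delta$ for $1\le j\le p$. Since $\hat A=WA$, we get $\|\hat A_j-A_j\|\le C\delta$. Each $C_h$ is a polynomial in the bounded matrices $A_j$, so the theorem follows from (10). ∎

### A.3 Proof of Theorem 3, VIV estimator

All stochastic orders below are uniform over $k$ and the law. The cells of $J=[\pi/2,\pi]$ have fixed length.

**Step 1. Sample moments.** Let $X_t=\eta_{a,t-r}\eta_{b,t-s}(Z_t-\mathbb EZ_t)$. Expanding moments in cumulants writes $\operatorname{Cov}(X_0,X_j)$ as a finite sum of products of cumulants. In each product, at least one factor links the two triples. By Assumption 3.1, this factor is summable over $j$ and the others are bounded. Hence $\operatorname{Var}(\operatorname{avg}X_t)\le C/T$, uniformly in $r$ and $s$. Since also $\operatorname{Var}\bar Z\le C/T$,
$$\mathbb E\big\|\operatorname{avg}\,\eta_{t-r}\eta_{t-s}'(Z_t-\bar Z)-\operatorname{Cov}(\eta_{-r}\eta_{-s}',Z_0)\big\|\le CT^{-1/2}.$$

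On a regular cell, $b_I\tilde AA^{-1}$ and its first two derivatives are bounded uniformly in $\tilde A$. Its Fourier coefficients are therefore at most $C/(1+j^2)$ in norm. Sum the last display against these bounds, and apply Lemma S.3(a) and Assumption 3.3. For regular $I$ and $I'$, with $w=\tilde AA^{-1}\beta$, this gives
$$S_{II'}(\tilde A)=\frac{\gamma}{4\pi^2}\iint b_I(\omega)b_{I'}(\omega')f_Z(\omega-\omega')\,w(\omega)w(\omega')^*\,d\omega\,d\omega'+O_p(T^{-1/2}).$$
The remainder is uniform over candidates with $\max_t\|e_t\|\le KT$, for each fixed $K$. For $\tilde A=A$, the formula holds for all cells, with $w=\beta$.

The same argument applied to $Z_{t-j}(Z_t-\bar Z)$ gives $\hat\nu_{II'}=\nu_{II'}+O_p(T^{-1/2})$, where
$$\nu_{II'}=\frac1{4\pi^2}\iint b_I(\omega)b_{I'}(\omega')f_Z(\omega-\omega')\,d\omega\,d\omega'\ge c .$$
Thus $Q^Z=O_p(1)$ at the true parameters, and hence at the minimizer.

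**Step 2. Recovering the phase.** Let $w=\hat AA^{-1}\beta$ and
$$R(\omega,\omega')=\gamma\,w(\omega)w(\omega')^*-\hat\gamma\hat\beta\hat\beta' .$$
By Step 1, an average of $R$ with nonnegative weights is $O_p(T^{-1/2})$ on every product of regular cells. The function $|q(e^{i\omega})q(e^{i\omega'})|^2R$ is a trigonometric polynomial of degree at most $np$ in each variable, and $|q|\le2^{np}$. Apply the mean value theorem and Lemma S.2(b) to the real and imaginary parts of its entries. They show that this polynomial is $O_p(T^{-1/2})$ on $J\times J$.

Fix a regular cell $I$ and a point $\omega'\in I$. Since $|q|\ge c$ on $I$, we have $R=O_p(T^{-1/2})$ on $I\times I$. The $(1,1)$ entry at $\omega=\omega'$ shows that $|w_1(\omega')|\ge c$ with probability tending to one. The first column then gives
$$\sup_{\omega\in I}\|w(\omega)-\kappa\hat\beta\|=O_p(T^{-1/2}),\qquad \kappa=\frac{\hat\gamma}{\gamma\,\overline{w_1(\omega')}} .$$

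**Step 3. Extrapolation.** The vector polynomial $P=q\,(w-\kappa\hat\beta)$ has degree at most $np$ and is $O_p(T^{-1/2})$ on the arc of $I$. By Lemma S.2(a) and the maximum principle, it is $O_p(T^{-1/2})$ on the closed disc. On $|z|\le1/2$, both $|q|$ and $|\hat q|$ are at least $2^{-np}$. Therefore, uniformly on that set,
$$A(z)^{-1}\beta-\kappa\hat A(z)^{-1}\hat\beta=\hat A(z)^{-1}P(z)/q(z)=O_p(T^{-1/2}).$$
The first coordinate at $z=0$ gives $\kappa=1+O_p(T^{-1/2})$. Cauchy's coefficient estimate completes the proof. ∎

### A.4 Proof of (2), LP bias

Let $T'=T-1$. Let $\pi_0,\dots,\pi_k$ be the orthonormal polynomials on $\{1,\dots,T'\}$, extended by zero, and let $P$ project on their span. Then
$$2(k+1)-2\sum_tP_{t,t+1}=\sum_{t=0}^{T'}\sum_{j\le k}(\pi_{j,t+1}-\pi_{j,t})^2 .$$
By Bessel's inequality, each $t$ contributes at most 2. By Lemma S.1(a), the terms with $s\le t\le T'-s$ contribute at most $(k+1)^3/\{s(T'-s)\}$ in total. Taking $s=\lceil k^{3/2}T^{-1/2}\rceil$ gives $\sum_tP_{t,t+1}=k+o(k)$.

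Write $y^{(a)}=(y_{t+a})_{t=1}^{T'}$ for $a=-1,0,1$. Each form $y^{(a)\prime}Py^{(b)}$ has mean and variance $O(k)$. For $(a,b)=(0,1)$, its mean is $\sum_tP_{t,t+1}$. The Gram matrix of the detrended regressors, divided by $T$, thus tends to $I_2$ in probability. Their average products with $y^{(1)}$ are $O_p(T^{-1/2}+k/T)$, and the product for $y^{(0)}$ has the expansion on the right of (2). This proves (2). ∎

# Supplementary Appendix

## S Auxiliary lemmas

On a window of $T'$ consecutive integers, let $\mathcal U_a$ be the space of real sequences orthogonal to all polynomials of degree less than $a$. Equivalently, $\hat u(z)=\sum_tu_tz^t$ is divisible by $(1-z)^a$. Part (a) of the first lemma comes from the classical difference equation of the discrete Chebyshev polynomials.

**Lemma S.1.**

*(a) On $\{1,\dots,T'\}$, the form $\sum_{t=1}^{T'-1}t(T'-t)(x_{t+1}-x_t)^2$ is diagonal in the orthonormal polynomials. Its eigenvalue at degree $j$ is $j(j+1)$.*

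*(b) If $u\in\mathcal U_a$ and $0\le s\le d<a$, the sequence with transform $\hat u/(1-z)^s$ has norm at most $\{T'/(a-d)\}^d\|u\|$.*

*Proof.* The symmetric operator of the form is $x\mapsto-\nabla[t(T'-t)\Delta x]$, where $\Delta$ and $\nabla$ are the forward and backward differences. It maps $t^j$ to $j(j+1)t^j$ plus terms of lower degree. This proves (a).

For (b), we may assume $a<T'$, since otherwise $u=0$. The partial sums $x$ of $u$ have transform $\hat u/(1-z)$ and belong to $\mathcal U_{a-1}$. By (a),
$$(a-1)a\|x\|^2\le(T'/2)^2\|u\|^2 .$$
Iterate $s$ times and use $T'/(a-d)\ge1$. ∎

**Lemma S.2.** *Let $P$ be a trigonometric polynomial of degree at most $np$, and let $J\subset[0,\pi]$ be an interval.*

*(a) For every interval $J'\supset J$,*
$$\sup_{J'}|P|\le C\Big(\frac{|J'|}{|J|}\Big)^{2np}\sup_J|P|,\qquad \sup_J\Big|\frac{dP}{d\omega}\Big|\le\frac C{|J|}\sup_J|P| .$$

*(b) There is $N=N(n,p)>5np$ with the following property. Cut $J$ into $N$ equal cells and discard at most $5np$ of them. If $E\subset J$ meets every remaining cell, then $\sup_J|P|\le2\sup_E|P|$. The same holds on $J\times J$ for polynomials in two variables, if $E$ meets every product of remaining cells.*

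*(c) In a partition of $J$ into equal intervals, each zero of $q=\det A$ makes at most five intervals irregular. Moreover, if $z_l$ are the zeros of $q$, then for $\omega\in J$,*
$$\frac{\sup_J|q|}{|q(e^{i\omega})|}\le\prod_l\Big(1+\frac{|J|}{|e^{i\omega}-z_l|}\Big). \tag{12}$$

*Proof.* For (a), apply Lagrange interpolation to $z^{np}P$ at $2np+1$ equally spaced points of the arc of $J$.

For (b), every point of $J$ is within $(5np+2)|J|/N$ of $E$. Use the derivative bound in (a), in each variable, and take $N$ large.

For (c), two intervals of length $\lambda$ made irregular by the same zero are less than $2\lambda$ apart in chordal distance. They are thus less than $\pi\lambda$ apart in angle, so their indices differ by at most four. Inequality (12) is the triangle inequality applied to each factor of $q$. ∎

The last lemma couples the band residuals with a stationary process, uniformly over candidates, trends and initial values.

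**Lemma S.3.** *Suppose that Assumptions 1 and 2.1 hold, $k\le c_0T$, and $T$ is large. Let $I\subset[\omega_0,\pi]$ be regular for $A$, with $|I|\ge T^{-1/2}/(2N)$. For a candidate $\tilde A$, put*
$$W=\tilde AA^{-1},\qquad \zeta_t^I=(b_IW)(L)\eta_t,\qquad S_I^\zeta=\nu_I^{-1}\operatorname{avg}\zeta^I_t\zeta_t^{I*},\qquad G_I=\frac{\int b_I^2W\Sigma W^*}{\int b_I^2}.$$
*There are random variables $\Upsilon_I,\Xi_I\ge0$, with $\mathbb E\Upsilon_I^2\le1$ and $\mathbb E\Xi_I^2\le C/(T|I|)$, such that for all candidates simultaneously:*

*(a) $\|e^I_t-\zeta^I_t\|\le T^{-5}(\Upsilon_I+\max_s\|e_s\|)$ for $T/3<t\le2T/3$;*

*(b) $\|S_I^\zeta-G_I\|\le\Xi_I\|G_I\|$.*

*For the single candidate $\tilde A=A$, regularity is not needed.*

*Proof.* **Step 1. Coupling.** Let $\chi=b_I/q$. On $I$, each factor of $q(z)=\prod_l(1-z/z_l)$ has modulus at least $c|I|$. The $s$-th derivatives of $\chi$ and $b_I$ are therefore bounded by $C(s)|I|^{-np-s}$.

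Let the superscript $[m]$ denote truncation of a Fourier series to $|j|\le m$. For a large fixed $s$, the discarded coefficients of either function have absolute sum at most
$$C(s)|I|^{-np-s}m^{1-s}\le T^{-8}.$$
Hence the coefficients of the Laurent polynomial $\varrho=b_I^{[m]}-q\chi^{[m]}$ have absolute sum at most $CT^{-8}$.

Since $\phi(L)\mu_t=0$, we have $q(L)e_t=(\phi\,\tilde A\operatorname{adj}A)(L)\eta_t$ for $m+np<t\le T-m$. For $T/3<t\le 2T/3$, it follows that
$$e^I_t-\zeta^I_t=\varrho(L)e_t+\tilde A(L)\Theta(L)\eta_t,\qquad \Theta=(\chi^{[m]}\phi-\chi)\operatorname{adj}A .$$
The function $\Theta$ does not depend on $\tilde A$. By (3) and the truncation bound, $\sup\|\Theta\|\le CT^{-8}$. Part (a) follows with
$$\Upsilon_I=T^7\Big(\sum_{t=1}^T\|\Theta(L)\eta_t\|^2\Big)^{1/2}.$$

**Step 2. Concentration.** The rows of $W$ lie in the complex space of row vectors $P(z)/q(z)$ with $\deg P\le np$. This space has bounded dimension and does not depend on $\tilde A$. Give it the inner product
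$$\langle v,\tilde v\rangle=\int b_I^2\,v\Sigma\tilde v^*\Big/\int b_I^2,$$
and choose an orthonormal basis $(v_a)$.

By (12), $|q|$ varies on $I$ by a factor of at most $2^{np}$. By Lemma S.2(a), $\|P\|\ge c\sup_I\|P\|$ on a fixed fraction of the middle half of $I$. Hence $\sup_I\|v_a\|\le C$.

Let $B_a$ be the matrix that maps the innovation sequence to the values of $(b_Iv_a)(L)\eta_t$ in the averaging window. Its operator norm is at most $C$, and $\|B_a\|_F^2\le CT|I|$. The statistic
$$\nu_I^{-1}\operatorname{avg}\,(B_a\eta)_t\overline{(B_{a'}\eta)_t}$$
is therefore a quadratic form in $\eta$ whose matrix $\Lambda$ satisfies $\|\Lambda\|_F^2\le C/(T|I|)$. Its mean is $1\{a=a'\}$.

Its variance is at most $(2M^2+n^2M)\|\Lambda\|_F^2$. The first term comes from the two covariance pairings. The second comes from the fourth cumulants, by Schur's test and Assumption 1.3.

Let $\Xi_I$ be the Frobenius norm of the matrix of these centered statistics. For any $x\in\mathbb C^n$, expanding $x^*W$ in the basis gives
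$$|x^*(S_I^\zeta-G_I)x|\le\Xi_I\,x^*G_Ix .$$
This proves (b).

**Step 3. The true candidate.** If $\tilde A=A$, then $e_t=\phi(L)\eta_t$. Apply Steps 1 and 2 to the model $A=\tilde A=I_n$, in which every interval is regular. ∎
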